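# Sequential Estimation of Analytic Regression with a Vanishing Design Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** For analytic regression with a design density bounded away from zero, Efromovich (2022) constructed a two-stage estimator that has an assigned mean integrated squared error (MISE) and the mean stopping time of an oracle. We determine how far the restriction on the design can be relaxed, for a known design density, a positive Lipschitz scale function and errors with four moments. An integrable reciprocal density suffices. For doubling designs there is a dichotomy. If no cell of a fine grid carries a fixed share of the sum of reciprocal cell probabilities, two stages match the oracle's constant. Otherwise, for normal errors, no sequential estimator matches even its rate. With one truncated lognormal covariate and at least one other, all the others being independent and uniform, adaptation is possible only over a finite range of analyticity. We find this range and the exponent of the loss beyond it.

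**Keywords:** Adaptation; Christoffel function; Degenerate design; Doubling measure; Minimal stopping time.

**Subject Classifications:** 62G08; 62L12.

## 1 Introduction

In the Wald problem the accuracy of an estimator is assigned in advance and the sample size is minimized. The benchmark is an oracle that knows the smoothness of the curve and all nuisance functions. For Sobolev classes, Efromovich (1995) proved that the oracle can be matched only when the unknown smoothness is confined to an interval $(\alpha,2\alpha]$. For analytic regression, Efromovich (2022) proved that no such restriction is needed, and that two stages in the manner of Stein (1945) suffice. That theorem requires a design density bounded away from zero.

Let us describe the setting. Independent copies of $(\mathbf X,Y)$ are observed one at a time, where
$$Y=m(\mathbf X)+\sigma(\mathbf X)\xi. \tag{1.1}$$
The predictor has a fixed known distribution $\mu$ with density $f$ on $R=[0,1]^k$. Let $\varphi_{\mathbf i}$ be the orthonormal cosine tensor basis on $R$. The regression belongs to
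$$\mathcal A=\mathcal A(\mathbf b,\mathbf c,Q)=\Big\{\sum_{\mathbf i}\theta_{\mathbf i}\varphi_{\mathbf i}:\ \sum_{\mathbf i}\Big[1+\sum_{r=1}^k(1+i_r)^{2b_r}e^{c_ri_r}\Big]\theta_{\mathbf i}^2\le Q\Big\}, \tag{1.2}$$
where $Q$ and all $c_r$ are positive. A sequential estimator $\hat m$ with stopping time $T$ must satisfy
$$\sup_{m\in\mathcal A}\mathbb E\int_R(\hat m-m)^2d\mathbf x\le\varepsilon(1+o(1)),\qquad\varepsilon\to0. \tag{1.3}$$
Put $L=\ln(1/\varepsilon)$. Without knowing $\mathcal A$ or $\sigma$, the estimator of Efromovich (2022) attains the oracle's mean stopping time
$$\varepsilon^{-1}L^k\prod_{r=1}^kc_r^{-1}\int_R\frac{\sigma^2}{f}\,d\mathbf x\,(1+o(1)). \tag{1.4}$$

Our aim is to find when the oracle can still be matched if $f$ has zeros. Integrability of $1/f$ turns out to be sufficient but not necessary. Call $\mu$ *doubling* if doubling the radius of a ball centered in $R$ multiplies its probability by a bounded factor. Divide $R$ into $J^k$ equal cubic cells $\Delta$. We show that for a doubling design the oracle can be matched if and only if
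$$\max_\Delta\frac1{\mu(\Delta)}=o\Big(\sum_\Delta\frac1{\mu(\Delta)}\Big),\qquad J\to\infty. \tag{1.5}$$
When (1.5) fails, even the oracle's rate is out of reach. Thus an isolated zero of order $\beta$ is tolerated exactly when $\beta\le k$, while for $k\ge2$ a zero of any finite order along a side of the cube is tolerated. For zeros of infinite order along a side, we show that the transition occurs at the lognormal density.

Several ingredients have a history. For a fixed sample size and finite smoothness, rates under vanishing designs are in Gaïffas (2005) and Antoniadis, Pensky and Sapatinas (2014). That testing limits adaptation is familiar from Efromovich (1995) and from confidence balls; see Baraud (2004), Cai and Low (2006), and Robins and van der Vaart (2006). Our second lower bound uses the random-sign prior for testing with unequal variances, as in Laurent, Loubes and Marteau (2012). Two-sided bounds for Christoffel functions of doubling weights go back to Mastroianni and Totik (2000). To our knowledge, the sharp oracle sample size for vanishing designs and the solvability criteria are new.

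Section 2 presents lower bounds and an oracle-estimator. Section 3 presents the two-stage estimator and the criteria. Proofs are in Section 4, and Section 5 concludes.

The following notation is used. The norms of $L_2(R,d\mathbf x)$ and $L_2(\mu)$ are $\|\cdot\|$ and $\|\cdot\|_\mu$, and $\langle\cdot,\cdot\rangle$ is the inner product of the former. Distances between points are in the maximum norm. Operations on vectors are coordinatewise, and a scalar cutoff $J$ stands for $(J,\dots,J)$. The subscript in $\mathbb E_0$ and $\mathbb P_0$ means $m=0$. The letters $w$ and $\kappa$ denote generic positive constants.

## 2 Lower bounds and an oracle-estimator

**Assumption 1.** *The scale $\sigma$ is positive and Lipschitz on $R$. The error $\xi$ is independent of $\mathbf X$, with $\mathbb E\xi=0$, $\mathbb E\xi^2\le1$ and $\mathbb E\xi^4<\infty$.*

Let $V_{\mathbf J}$ be the span of $\{\varphi_{\mathbf i}:\mathbf i\le\mathbf J\}$, and let $D_{\mathbf J}$ be its dimension. Let $P_{\mathbf J}$ be the orthogonal projection of $L_2(\mu)$ onto $V_{\mathbf J}$, with kernel $K_{\mathbf J}(\mathbf x,\mathbf y)$. The diagonal of this kernel is the reciprocal Christoffel function
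$$K_{\mathbf J}(\mathbf x)=\max_{g\in V_{\mathbf J}}g^2(\mathbf x)/\|g\|_\mu^2. \tag{2.1}$$
Let $\Gamma_{\mathbf J}$ be the operator on $L_2(R,d\mathbf x)$ with the same kernel. On $V_{\mathbf J}$, its matrix is the inverse of the Gram matrix $(\int\varphi_{\mathbf i}\varphi_{\mathbf j}d\mu)$. Set
$$v(\mathbf J)=\operatorname{tr}\Gamma_{\mathbf J}=\int_RK_{\mathbf J}(\mathbf x)d\mathbf x,\qquad u(\mathbf J)=(\operatorname{tr}\Gamma_{\mathbf J}^2)^{1/2}.$$
The quantities $K_{\mathbf J}(\mathbf x)$, $v(\mathbf J)$ and $u(\mathbf J)$ are known and nondecreasing in $\mathbf J$. Finally, put $\mathbf J_\pm=(L\pm\sqrt L)/\mathbf c$.

**Theorem 1 (Lower Bounds).** *Let $f$ be any density, and let Assumption 1 hold with a standard normal $\xi$. Suppose that a sequential estimator, which may depend on $\mathcal A$ and $\sigma$, satisfies (1.3). Then*
$$\sup_{m\in\mathcal A}\mathbb ET\ge(1+o(1))\,\varepsilon^{-1}\int_R\sigma^2K_{\mathbf J_-}d\mathbf x, \tag{2.2}$$
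*and for all small $\varepsilon$*
$$\mathbb E_0T\ge\frac{\min\sigma^2}{400}\,\varepsilon^{-1}u(\mathbf J_-). \tag{2.3}$$

The first bound is the cost of estimation. The second is the cost of verifying that one may stop. It is paid at $m=0$, which belongs to every class, and so it restricts adaptation.

To attain (2.2) we need some continuity in the cutoff. Call a function $t=t(J)\to0$ with $t\ge J^{-1/2}$ a *mesh* if, for every $A>1$,
$$v((1+t)\mathbf J)/v(\mathbf J)\to1\quad\text{uniformly over }\mathbf J\in[J/A,AJ]^k.$$
Call the design *regular* if $J^{-1/2}$ is a mesh. We will prove regularity for all the families of designs named in the Introduction. For a regular design, the right side of (2.2) is equivalent to
$$n^*=\varepsilon^{-1}\int_R\sigma^2(\mathbf x)K_{L/\mathbf c}(\mathbf x)d\mathbf x. \tag{2.4}$$

Fourier estimates weighted by $1/f$ can have infinite variance here, so we use the kernels instead. From $n_0=\lceil1/\varepsilon\rceil$ observations and a cutoff $\mathbf J_{\min}$, compute the pilot
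$$\tilde m=n_0^{-1}\sum_lY_lK_{\mathbf J_{\min}}(\cdot,\mathbf X_l).$$
From $n$ further observations and a cutoff $\mathbf J\ge\mathbf J_{\min}$, compute
$$\hat m_{\mathbf J,n}=\tilde m+n^{-1}\sum_l[Y_l-\tilde m(\mathbf X_l)]K_{\mathbf J}(\cdot,\mathbf X_l). \tag{2.5}$$

**Theorem 2 (Oracle-estimator).** *Let the design be regular and let Assumption 1 hold. With $\mathbf J_{\min}=L/\mathbf c$, $\mathbf J=\mathbf J_+$ and $n=\lceil n^*\rceil$, estimator (2.5) satisfies (1.3) and uses $n^*(1+o(1))$ observations.*

Thus $n^*$ is the sharp benchmark. We call an estimator *honest* on a set $\mathcal C\subset(0,\infty)^k$ if (1.3) holds for all $\mathbf c\in\mathcal C$, all $\mathbf b$ and $Q$, and all $(\sigma,\xi)$ satisfying Assumption 1. When $\mathcal C$ is not mentioned, it is $(0,\infty)^k$. The Wald problem is *solvable* if some honest estimator has $\sup_{m\in\mathcal A}\mathbb ET\le n^*(1+o(1))$ in all these cases.

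## 3 Two-stage estimation and its limits

First let $\mathbf c$ range over a box $\underline{\mathbf c}\le\mathbf c\le\overline{\mathbf c}$. Choose a mesh $t=t(L)$ and a tolerance $\eta\to0$ with $\eta\ge1/L$. Let $\mathcal J$ be the product grid whose $r$th coordinate starts at $L/\overline c_r$ and grows by factors $1+t$ until it first reaches or exceeds $(1+t)L/\underline c_r$. Denote its extreme elements by $\mathbf J_{\min}$ and $\mathbf J_{\max}$, and set
$$B=\big\lceil\ln\big(|\mathcal J|\,v(\mathbf J_{\max})/v(\mathbf J_{\min})\big)\big\rceil,\qquad n_1=\lceil\eta^{-2}\varepsilon^{-1}u(\mathbf J_{\max})\rceil.$$

The first stage has a fixed size and is split into three parts.

1. From $n_0$ observations compute $\tilde m$.
2. From another $n_0$ observations compute, for $\mathbf J\in\mathcal J$,
$$\hat d_{\mathbf J}=n_0^{-1}\sum_l[Y_l-\tilde m(\mathbf X_l)]^2\rho_{\mathbf J}(\mathbf X_l),\qquad\rho_{\mathbf J}(\mathbf x)=\|K_{\mathbf J}(\cdot,\mathbf x)\|^2/v(\mathbf J).$$
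3. Take $2B-1$ pairs of blocks, each block of size $n_1$. In each block average the functions $Y_l(K_{\mathbf J_{\max}}-K_{\mathbf J})(\cdot,\mathbf X_l)$. In each pair take the inner product of the two averages. *Accept* $\mathbf J$ if the median of these inner products is at most $\eta\varepsilon$.

The cutoff $\mathbf J_{\max}$ is always accepted. Let $\hat{\mathbf J}$ minimize
$$\hat n_{\mathbf J}=\lceil\varepsilon^{-1}v(\mathbf J)(\hat d_{\mathbf J}+1/L)\rceil$$
over the accepted cutoffs. The second stage collects $\hat n_{\hat{\mathbf J}}$ observations and returns (2.5) with cutoff $\hat{\mathbf J}$.

**Theorem 3 (Two-stage Estimator).** *For a regular design this estimator is honest on the box. For $\mathbf c$ in the box and under Assumption 1,*
$$\sup_{m\in\mathcal A}\mathbb ET\le n^*(1+o(1))+5B\eta^{-2}\varepsilon^{-1}u(\mathbf J_{\max}). \tag{3.1}$$

Comparison of (2.3) and (3.1) suggests the condition
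$$u(AJ)=o(v(J))\ \text{ as }J\to\infty,\ \text{ for every }A\ge1. \tag{3.2}$$

**Theorem 4 (Solvability).** *Let Assumption 1 hold.*

*(i) Let the design be regular. If (3.2) fails, then for standard normal errors every honest estimator has*
$$\limsup_{\varepsilon\to0}\mathbb E_0T/n^*=\infty$$
*for every $\mathbf c$ and $\sigma$. If $k=1$ and (3.2) holds, the Wald problem is solvable, possibly with more than two stages.*

*(ii) If $\int_R1/f<\infty$, the design is regular, $n^*$ is given by (1.4), and the Wald problem is solvable in two stages. If $\int_R1/f=\infty$, then for standard normal errors not even the oracle attains the rate $L^k/\varepsilon$.*

*(iii) Every doubling design is regular, and for it (3.2) is equivalent to (1.5). If (1.5) holds, the Wald problem is solvable in two stages.*

Here are three consequences of parts (i) and (iii).

- If $f(\mathbf x)\asymp|\mathbf x-\mathbf x_0|^\beta$ with $\mathbf x_0\in R$ and $\beta>0$, the ratio of the sum to the maximum in (1.5) is of order $\sum_{|\mathbf i|\le J}(1+|\mathbf i|)^{-\beta}$. The problem is solvable exactly when $\beta\le k$.
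- If $k\ge2$ and $f(\mathbf x)\asymp x_1^\beta$, this ratio is at least of order $J^{k-1}$. The problem is solvable for every $\beta>0$.
- The ratio is multiplicative over independent covariates. For independent $\mathrm{Beta}(\alpha_r,\beta_r)$ covariates, the problem is therefore solvable exactly when $\max(\alpha_r,\beta_r)\le2$ for at least one $r$.

The second example raises the question of how flat a zero along a side may be. Consider
$$f(\mathbf x)=f_1(x_1),\qquad f_1(x)=Cx^\beta\exp\{-\gamma\ln^a(1/x)\}, \tag{3.3}$$
where $a>1$, $\gamma>0$ and $\beta$ is real. For $a=2$, the first covariate is lognormal with log-variance $1/(2\gamma)$, truncated to $(0,1]$.

**Theorem 5 (Lognormal Threshold).** *Let $k\ge2$ and let Assumption 1 hold. Design (3.3) is regular, and the following hold, with the lower bounds referring to standard normal errors.*

*(i) If $a<2$, the Wald problem is solvable in two stages.*

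*(ii) Let $a=2$. Fix $c_0>0$ and put $\chi=2\gamma\ln(c_1/c_0)-(k-1)/2$. Some two-stage estimator is honest on $\{\mathbf c:c_1\ge c_0\}$ and satisfies, on that set,*
$$\sup_{m\in\mathcal A}\mathbb ET/n^*\le1+o(1)+L^{\chi+o(1)}.$$
*Every estimator honest on that set has $\mathbb E_0T/n^*\ge L^{\chi-o(1)}$.*

*(iii) Let $a>2$. If an estimator is honest at $\mathbf c'$, then for every $\mathbf c$ with $c_1>c_1'$ the ratio $\mathbb E_0T/n^*$ grows faster than any power of $L$.*

In the lognormal case the oracle is matched when $c_1/c_0<e^{(k-1)/(4\gamma)}$, and is missed by a power of $L$ when the inequality is reversed. A finite window of adaptation, known for Sobolev classes, thus reappears for analytic ones.

## 4 Proofs

We often use $\|g\|_\infty^2\le2^kD_{\mathbf J}\|g\|^2$ for $g\in V_{\mathbf J}$. We also use
$$\|\Gamma_{\mathbf J}\|=\max_{g\in V_{\mathbf J}}\frac{\|g\|^2}{\|g\|_\mu^2},\qquad\|\Gamma_{\mathbf J}\|\le u(\mathbf J)\le[\|\Gamma_{\mathbf J}\|v(\mathbf J)]^{1/2}. \tag{4.1}$$
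The Gram matrix has trace at most $2^kD_{\mathbf J}$. Hence $v(\mathbf J)\ge2^{-k}D_{\mathbf J}$, and $n_0=o(n^*)$.

**Proof of Theorem 1.** Fix an integer $p$. On $V_{\mathbf J_-+p}$ the weights in (1.2) are at most $L^we^{L-\sqrt L}$. For small $\varepsilon$, therefore, $\mathcal A$ contains every element of this space whose squared norm is at most $\varepsilon$ times a fixed power of $L$.

To prove (2.2), assume that its left side is finite. Give the coefficients of $m\in V_{\mathbf J_-+p}$ independent priors with density $h^{-1}\cos^2(\pi\theta/2h)$ on $[-h,h]$, where $h^2=\varepsilon L$. Project the estimator onto the support of the prior. The loss is then bounded, so by truncation and passage to the limit we may take $T$ bounded.

We use the van Trees argument; see Gill and Levit (1995). Let $G$ be the Gram matrix for the measure $\sigma^{-2}d\mu$, with eigenvalues $\lambda_i$. The score $S$ is the score of the prior plus the vector with entries $\sum_{l\le T}\xi_l\varphi_{\mathbf i}(\mathbf X_l)/\sigma(\mathbf X_l)$. Integration by parts and Wald's identity give
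$$\mathbb E(\hat\theta-\theta)S^\top=I,\qquad\mathbb ESS^\top=nG+\pi^2h^{-2}I,$$
where $n$ is the mean of $T$ under the prior. By the Cauchy–Schwarz inequality,
$$\varepsilon(1+o(1))\ge\sum_i(n\lambda_i+\pi^2h^{-2})^{-1}.$$
Each term is at most $2\varepsilon$, so $h^{-2}=o(n\lambda_i)$ uniformly in $i$. Thus $n\ge(1+o(1))\varepsilon^{-1}\operatorname{tr}G^{-1}$.

Given $\delta>0$, choose $p$ and $q\in V_p$ with $|q/\sigma-1|\le\delta$. In (2.1) for the measure $\sigma^{-2}d\mu$, use the functions $qg$ with $g\in V_{\mathbf J_-}$. This yields
$$\operatorname{tr}G^{-1}\ge\Big(\frac{1-\delta}{1+\delta}\Big)^2\int_R\sigma^2K_{\mathbf J_-}d\mathbf x,$$
and (2.2) follows.

To prove (2.3), take $p=0$. Let $e_i$ be orthonormal eigenfunctions of $G$, and put $U^2=\sum\lambda_i^{-2}$. Then $U\ge u(\mathbf J_-)\min\sigma^2$. With independent random signs $\zeta_i$, set
$$m=8\sqrt\varepsilon\,U^{-1}\sum_i\zeta_i\lambda_i^{-1}e_i,\qquad n=\lfloor U/(256\varepsilon)\rfloor.$$
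Then $\|m\|=8\sqrt\varepsilon$ and $m\in\mathcal A$.

Let $m'$ be an independent copy of $m$. For $n$ observations, the second moment of the mixture likelihood ratio under $\mathbb P_0$ is $\mathbb E(\int e^{mm'/\sigma^2}d\mu)^n$. We have
$$n\int m^2m'^2\sigma^{-4}d\mu\le w\|m\|_\infty^2\sum_i(\lambda_iU)^{-1}\le w\varepsilon L^{3k/2}\to0.$$
Since $e^z\le1+z+z^2$ for $|z|\le1$, the second moment is at most
$$(1+o(1))\prod_i\cosh\frac1{4\lambda_iU}\le e^{1/32}+o(1).$$
So the total variation distance between the mixture and $\mathbb P_0$ is eventually below $0.09$.

By (1.3) and Markov's inequality, $\mathbb P_0(\|\hat m\|>4\sqrt\varepsilon)\le1/16+o(1)$. The event $\{T\le n,\ \|\hat m\|\le4\sqrt\varepsilon\}$ depends on the first $n$ observations, and its mixture probability is also at most $1/16+o(1)$. Hence $\mathbb P_0(T\le n)<1/4$ and $\mathbb E_0T\ge3(n+1)/4$. Theorem 1 is proved.

The next lemma serves Theorems 2 and 3. Its last part is a localization property of the kind studied in Nevai (1986).

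**Lemma 1.** *For a regular design the following hold for small $\varepsilon$, uniformly over $\mathbf J\in[L/A,AL]^k$ and $m\in\mathcal A$.*

*(i) Each of $v(\mathbf J)$, $\sup K_{\mathbf J}$ and $\sup\rho_{\mathbf J}$ is $e^{o(\sqrt L)}$.*

*(ii) $\|P_{\mathbf J}m-m\|_\infty\le\varepsilon^\kappa$. If $\mathbf J\ge\mathbf J_+$, then $\|P_{\mathbf J}m-m\|_\infty^2\le\varepsilon e^{-\sqrt L/2}$.*

*(iii) Uniformly over $\phi$ in a compact subset of $C(R)$,*
$$\int_R\Big|\int K_{\mathbf J}^2(\mathbf x,\mathbf y)\phi(\mathbf y)d\mu(\mathbf y)-\phi(\mathbf x)K_{\mathbf J}(\mathbf x)\Big|d\mathbf x=o(v(\mathbf J)).$$

**Proof of Lemma 1.** (i) Passing from $J$ to $2J$ takes $O(\sqrt J)$ mesh steps, each adding $o(1)$ to $\ln v$. Dyadic summation gives $\ln v(J)=o(\sqrt J)$. By (4.1), $\rho_{\mathbf J}\le K_{\mathbf J}\le2^kD_{\mathbf J}v(\mathbf J)$.

(ii) Let $g$ be the part of the cosine series of $m$ outside $V_{\mathbf J}$. With $z=\max_rc_ri_r$ we have $\theta_{\mathbf i}^2\le w(1+z)^we^{-z}$. Summing gives $\|g\|_\infty\le L^w\exp(-\min_rc_rJ_r/2)$. Now use
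$$\|P_{\mathbf J}m-m\|_\infty=\|P_{\mathbf J}g-g\|_\infty\le(1+\sup K_{\mathbf J}^{1/2})\|g\|_\infty.$$

(iii) The left side is at most $2\|\phi\|_\infty v(\mathbf J)$, so it suffices to consider a fixed $\phi\in V_p$. Write $K=K_{\mathbf J}$ and $K'=K_{\mathbf J-p}$. The reproducing property gives
$$\int K(\mathbf x,\cdot)\phi K'(\mathbf x,\cdot)d\mu=\phi(\mathbf x)K'(\mathbf x),\qquad\|(K-K')(\mathbf x,\cdot)\|_\mu^2=K(\mathbf x)-K'(\mathbf x).$$
By the Cauchy–Schwarz inequality, the left side of (iii) is at most $2\|\phi\|_\infty[v(\mathbf J)(v(\mathbf J)-v(\mathbf J-p))]^{1/2}$. This is $o(v(\mathbf J))$ by regularity. Lemma 1 is proved.

**Proof of Theorem 2.** The pilot has mean $P_{\mathbf J_{\min}}m$ and integrated variance at most $wv(\mathbf J_{\min})/n_0$. Lemma 1 therefore gives $\mathbb E\|\tilde m-m\|_\infty^2\le\varepsilon^\kappa$.

Note that $\int\rho_{\mathbf J}d\mu=1$, and put $d_{\mathbf J}=\mathbb E\xi^2\int\sigma^2\rho_{\mathbf J}d\mu$. Given the pilot, estimator (2.5) has mean $P_{\mathbf J}m$, and its MISE is at most
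$$\|P_{\mathbf J}m-m\|^2+n^{-1}v(\mathbf J)(d_{\mathbf J}+\|\tilde m-m\|_\infty^2). \tag{4.2}$$
By Lemma 1(iii),
$$v(\mathbf J)d_{\mathbf J}\le(1+o(1))\int_R\sigma^2K_{\mathbf J}d\mathbf x. \tag{4.3}$$
At $\mathbf J=\mathbf J_+$, the right side is $\varepsilon n^*(1+o(1))$ by regularity and monotonicity of $K_{\mathbf J}$. The squared bias is $o(\varepsilon)$ by Lemma 1(ii). Theorem 2 is proved.

**Proof of Theorem 3.** Expand the square in $\hat d_{\mathbf J}$. The average of $\sigma^2\xi^2\rho_{\mathbf J}$ has mean $d_{\mathbf J}$ and variance at most $w\sup\rho_{\mathbf J}/n_0$. The other terms have mean absolute value at most $w\mathbb E\|\tilde m-m\|_\infty+\mathbb E\|\tilde m-m\|_\infty^2$. Since $|\mathcal J|\le L^w$,
$$W:=\max_{\mathbf J\in\mathcal J}|\hat d_{\mathbf J}-d_{\mathbf J}|+\|\tilde m-m\|_\infty^2\quad\text{satisfies}\quad\mathbb EW\le\varepsilon^\kappa. \tag{4.4}$$
Given the first stage, the variance term in (4.2) is at most $\varepsilon(1+LW)$. Its mean is at most $\varepsilon(1+o(1))$.

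Now consider the tests. Put $F_{\mathbf J}=\|P_{\mathbf J_{\max}}m-P_{\mathbf J}m\|^2$. The difference $K_{\mathbf J_{\max}}-K_{\mathbf J}$ is a projection kernel in $L_2(\mu)$, and $\mathbb E(Y^2|\mathbf X)\le w$. So the covariance operator $\Sigma$ of a block average satisfies
$$\Sigma\preceq wn_1^{-1}(\Gamma_{\mathbf J_{\max}}-\Gamma_{\mathbf J})\preceq wn_1^{-1}\Gamma_{\mathbf J_{\max}}.$$
Each inner product has mean $F_{\mathbf J}$ and variance at most
$$2F_{\mathbf J}\|\Sigma\|+\operatorname{tr}\Sigma^2\le w(F_{\mathbf J}\eta^2\varepsilon+\eta^4\varepsilon^2).$$
If each of $2B-1$ independent tests errs with probability at most $z$, their majority errs with probability at most $(4z)^B$. Chebyshev's inequality now gives
$$\mathbb P(\mathbf J\text{ is rejected})\le(w\eta)^B\quad\text{if }F_{\mathbf J}\le\eta\varepsilon/2, \tag{4.5}$$
$$F_{\mathbf J}\,\mathbb P(\mathbf J\text{ is accepted})\le F_{\mathbf J}(w\eta^2\varepsilon/F_{\mathbf J})^B\le\varepsilon(w\eta)^B\quad\text{if }F_{\mathbf J}\ge2\eta\varepsilon. \tag{4.6}$$
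By (4.6) and the choice of $B$,
$$\mathbb EF_{\hat{\mathbf J}}\le2\eta\varepsilon+|\mathcal J|\varepsilon(w\eta)^B=o(\varepsilon).$$
Together with Lemma 1(ii) at $\mathbf J_{\max}$, this bounds the squared bias by $o(\varepsilon)$ and proves honesty.

The grid contains a vector $\mathbf J^*$ between $(1+t)L/\mathbf c$ and $(1+t)^2L/\mathbf c$. By Lemma 1(ii), bound (4.5) applies to it. Therefore
$$\mathbb E\hat n_{\hat{\mathbf J}}\le\mathbb E\hat n_{\mathbf J^*}+(w\eta)^B\,\mathbb E\hat n_{\mathbf J_{\max}}.$$
By (4.3), (4.4) and the mesh property, the first term is at most $n^*(1+o(1))$. The second is $o(v(\mathbf J_{\min})/\varepsilon)=o(n^*)$. Adding the first-stage size $2n_0+(4B-2)n_1$ gives (3.1). Theorem 3 is proved.

**Remark 1.** These bounds are uniform when $\mathbf c$ is in the box and a fixed number $j$ bounds $|b_r|$, $Q$, $\sigma$, $1/\sigma$, the Lipschitz constant and $\mathbb E\xi^4$. If $\mathcal C$ is an increasing union of boxes, we use the $j$th box with $j=j(\varepsilon)\to\infty$ slowly enough. It therefore suffices to prove the upper bounds below for a fixed box.

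**Lemma 2.** *Let $\mu$ be doubling, and put $a_\Delta=J^{-k}/\mu(\Delta)$ for cells of side $1/J$. Uniformly over $\mathbf J\in[J/A,AJ]^k$,*
$$v(\mathbf J)\asymp\sum_\Delta a_\Delta,\qquad\|\Gamma_{\mathbf J}\|\asymp\max_\Delta a_\Delta. \tag{4.7}$$
*Moreover, every $t\to0$ with $t\ge J^{-1/2}$ is a mesh.*

**Proof of Lemma 2.** Extend $\mu$ and all cosine polynomials evenly and 2-periodically to $\mathbb R^k$. The extended measure is doubling. Thus, for some $s$, enlarging a ball by a factor $\lambda\ge1$ multiplies its measure by at most $w\lambda^s$.

*Step 1: a sampling inequality.* We show that
$$\sum_{\Delta\subset R}\mu(\Delta)\sup_\Delta g^2\le w\|g\|_\mu^2,\qquad g\in V_{\mathbf J}. \tag{4.8}$$
Following Peetre (1975), put $g^*(\mathbf x)=\max_{\mathbf y}|g(\mathbf y)|(1+J|\mathbf x-\mathbf y|)^{-s}$. The function $g$ is reproduced by convolution with a Schwartz function at scale $1/J$. Hence
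$$|\nabla g(\mathbf z)|\le wJ(1+J|\mathbf x-\mathbf z|)^sg^*(\mathbf x).$$
If $\mathbf y$ attains the maximum, it follows that $|g|\ge|g(\mathbf y)|/2$ on a ball of radius $\kappa/J$ about $\mathbf y$.

By doubling, the $\mu$-average of $|g|$ over the ball with center $\mathbf x$ and radius $|\mathbf x-\mathbf y|+1/J$ is then at least $\kappa g^*(\mathbf x)$. By periodicity this radius may be taken at most 2. The Hardy–Littlewood theorem for doubling measures gives $\|g^*\|_\mu\le w\|g\|_\mu$. Since $\sup_\Delta|g|\le2^sg^*$ on $\Delta$, (4.8) follows.

*Step 2: localized polynomials.* Let $\psi\ge0$ be a Schwartz function, even in each variable, with $\psi(0)=1$ and spectrum in $[-\pi/A,\pi/A]^k$. For $\mathbf x\in\Delta$, sum $\psi(J(\cdot-\mathbf x'))$ over all $\mathbf x'=(\pm x_r+2l_r)_r$ with $\mathbf l\in\mathbb Z^k$. By Poisson summation the sum $g$ belongs to $V_{\mathbf J}$.

We have $g(\mathbf x)\ge1$ and $\|g\|^2\ge\kappa J^{-k}$. On $R$, the function $g$ decays faster than any power of $1+J|\cdot-\mathbf x|$, so $\|g\|_\mu^2\le w\mu(\Delta)$. Together with (4.8), this proves $K_{\mathbf J}(\mathbf x)\asymp1/\mu(\Delta)$ and (4.7).

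*Step 3: a scaling limit.* For the last assertion it suffices to show that
$$K_{\mathbf J_n}(\mathbf x_n)/K_{(1+t_n)\mathbf J_n}(\mathbf x_n)\to1 \tag{4.9}$$
whenever $J_n\to\infty$ are integers, $\mathbf J_n\in[J_n/A,AJ_n]^k$, $t_n\downarrow0$ and $\mathbf x_n\in R$. We may pass to subsequences. After reflections, assume that $\mathbf x_n\le1/2$, that $\mathbf J_n/J_n\to\boldsymbol\alpha$, and that each $J_nx_{nr}$ converges in $[0,\infty]$.

Call $r$ a boundary coordinate if this limit is finite. Put $z_{nr}=0$ for boundary coordinates and $z_{nr}=\lfloor J_nx_{nr}\rfloor/J_n$ for the others. In the variable $\mathbf y=J_n(\mathbf x-\mathbf z_n)$, cells become unit cubes and $R$ tends to a product $\Omega$ of half-lines and lines. We may assume that the image of $\mathbf x_n$ tends to a point $\mathbf y_0$.

Let $\nu_n$ be the image of $\mu$, normalized so that the cell of $\mathbf x_n$ has mass one. By doubling,
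$$\nu_n(\Delta)\le w(1+\operatorname{dist}(\Delta,\Delta'))^s\nu_n(\Delta'). \tag{4.10}$$
So we may assume that $\nu_n(\Delta)\to\nu(\Delta)$ for every unit cell.

Let $G_n$ be the rescaled maximizer in (2.1) for the cutoff $(1+t_n)\mathbf J_n$, normalized to equal one at $\mathbf x_n$. By Step 2, its $L_2(\nu_n)$ norm on the rescaled cube is of order one. By (4.8) and (4.10), $|G_n(\mathbf y)|\le w(1+|\mathbf y|)^{s/2}$. The spectra are uniformly bounded, so a subsequence converges locally uniformly to a function $G$.

The limit is even in the boundary coordinates, has spectrum in $\prod[-\pi\alpha_r,\pi\alpha_r]$, and satisfies $G(\mathbf y_0)=1$. By (4.8) and Fatou's lemma,
$$\sum_{\Delta\subset\Omega}\nu(\Delta)\sup_\Delta G^2<\infty. \tag{4.11}$$

*Step 4: lowering the degree.* For $0<\tau\le1/4$, put $H(\mathbf y)=G((1-2\tau)\mathbf y)\psi(\tau\mathbf y)$. This function decreases rapidly, and its spectrum lies in $(1-\tau)\prod[-\pi\alpha_r,\pi\alpha_r]$.

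The contraction by $1-2\tau$ preserves $\Omega$ and moves a cell near $\mathbf y$ by $2\tau|\mathbf y|$. The contracted cells meet the unit cells with bounded multiplicity. The factor $\psi^2(\tau\mathbf y)$ absorbs the loss in (4.10). Hence (4.11) gives
$$\sum_{\Delta\subset\Omega,\ \Delta\not\subset[-N,N]^k}\nu(\Delta)\sup_\Delta H^2\le\delta_N,$$
where $\delta_N\to0$ as $N\to\infty$, uniformly in $\tau$.

Sum $H(J_n(\mathbf e\mathbf x+2\mathbf l-\mathbf z_n))$ over $\mathbf l\in\mathbb Z^k$ and over sign changes $\mathbf e$ of the nonboundary coordinates. For large $n$ the sum belongs to $V_{\mathbf J_n}$. Let $H_n$ be its rescaled version.

On the rescaled cube, every term other than $H(\mathbf y)$ has an argument whose size is at least $|\mathbf y|$ and tends uniformly to infinity. So these terms vanish in the limit, both uniformly and in $L_2(\nu_n)$. Splitting the domain at $[-N,N]^k$ gives
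$$\limsup_n\big(\|H_n\|_{\nu_n}-\|G_n\|_{\nu_n}\big)\le wN^{s/2}\sup_{[-N,N]^k}|H-G|+\delta_N^{1/2}.$$
Let $\tau\to0$ and then $N\to\infty$. The right side tends to zero and $H(\mathbf y_0)\to1$. Now (2.1) and monotonicity give (4.9). Lemma 2 is proved.

**Proof of Theorem 4.** (i) We first show that, for positive integers $J$ and $M$,
$$u^2(4MJ)\ge Mu^2(J)/4. \tag{4.12}$$
Let $e_i$ be orthonormal eigenfunctions of the Gram matrix of $V_J$. The functions $\sqrt2e_i(\mathbf x)\cos(3\pi lJx_1)$, $1\le l\le M$, are orthonormal in $V_{4MJ}$. Their squared $\mu$-norms are at most $2\|e_i\|_\mu^2$. Jensen's inequality gives $\langle g,\Gamma_{4MJ}^2g\rangle\ge\|g\|_\mu^{-4}$ for a unit vector $g\in V_{4MJ}$. Summing proves (4.12).

Suppose that an honest estimator has $\mathbb E_0T=O(n^*)$ for some $\mathbf c$ and $\sigma$. Apply (2.3) to classes with arbitrarily small exponents. This gives
$$\limsup_{L\to\infty}u(AL)/v(L/\min_rc_r)\le w$$
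with the same $w$ for all $A$. By (4.12) each of these upper limits is zero, which is (3.2).

Conversely, let $k=1$ and assume (3.2). Use $t=L^{-1/2}$ and
$$\eta=\max\{1/L,\ [u(J_{\max})/v(J_{\min})]^{1/5}\}.$$
Let $J^{(j)}$ be the largest grid point with $v(J^{(j)})\le(1+\eta)^jv(J_{\min})$. Test $J^{(1)},J^{(2)},\dots$ in turn on fresh blocks, with $B=j$ at step $j$, and use the first accepted cutoff. Honesty follows as in Theorem 3, because the bounds (4.6) sum to $o(\varepsilon)$.

Let $j^*$ be the first index with $J^{(j)}\ge J^*$. Then $(1+\eta)^{j^*}v(J_{\min})\le(1+\eta)v(J^*)$. By (4.5), step $j^*+i$ is reached with probability at most $(w\eta)^i$. The tests through step $j$ use
$$2j^2n_1\le w\eta^{-2}(1+\eta)^jn_1\le w\eta(1+\eta)^jv(J_{\min})/\varepsilon$$
observations, so their expected cost is $o(n^*)$.

By (4.3) and (4.4), the final sample contributes at most $n^*(1+o(1))$ when the tests end by step $j^*$. Later endings contribute at most $wn^*\sum_{i\ge1}[w\eta(1+\eta)]^i+o(n^*)=o(n^*)$.

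(ii) Let $E(\mathbf x,\mathbf y)$ be the kernel for the uniform design, and write $D=D_{\mathbf J}$ with $\mathbf J\in[J/A,AJ]^k$. The ratio $E(\mathbf x,\mathbf x)/D$ is at most $2^k$ and tends to one in the interior of $R$. The operators
$$\phi\mapsto D^{-1}\int_RE^2(\cdot,\mathbf y)\phi(\mathbf y)d\mathbf y$$
are therefore uniformly bounded on $L_1$. By Lemma 1(iii) for the uniform design and the density of $C(R)$, they converge strongly to the identity on $L_1$.

Use $g=E(\mathbf x,\cdot)$ in (2.1). Every sequence of cutoffs then has a subsequence along which $\liminf K_{\mathbf J}/D\ge1/f$ almost everywhere. If $\int1/f=\infty$, Fatou's lemma and (2.2) finish the proof.

Let $\int1/f<\infty$. The Cauchy–Schwarz inequality gives
$$\langle g,\Gamma_{\mathbf J}g\rangle=\max_{q\in V_{\mathbf J}}\langle g,q\rangle^2/\|q\|_\mu^2\le\int_Rg^2/f\,d\mathbf x.$$
Summing over the basis yields $\limsup v(\mathbf J)/D\le\int1/f$. With the preceding lower limit, this implies $K_{\mathbf J}/D\to1/f$ in $L_1$. Hence (1.4) holds, and every $t\to0$ with $t\ge J^{-1/2}$ is a mesh. The same inequality gives
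$$\|\Gamma_{\mathbf J}\|\le M+2^kD\int_R(1/f-M)_+d\mathbf x$$
for every $M$. So $\|\Gamma_{\mathbf J}\|=o(D)$, and (4.1) gives (3.2).

For a fixed box, $v(\mathbf J_{\max})/v(\mathbf J_{\min})$ is bounded, so $B=O(\ln(1/t))$. Let $t=\eta\to0$ slowly enough. By (3.2), the last term of (3.1) is $o(n^*)$.

(iii) Lemma 2 gives regularity. By (4.1) and (4.7), conditions (3.2) and (1.5) are equivalent. The last paragraph of the proof of (ii) then applies without change. Theorem 4 is proved.

**Lemma 3.** *Let $u_1$ and $v_1$ correspond to the univariate density $f_1$ in (3.3). This design is regular, and $u_1(J)=J^{o(1)}v_1(J)$. Locally uniformly in $\lambda>0$,*
$$\ln\frac{v_1(\lambda J)}{v_1(J)}=(a\gamma\ln\lambda+o(1))\ln^{a-1}J. \tag{4.13}$$

**Proof of Lemma 3.** Fix $0<\delta<1/4$. Put $\ell=\ln J$ and $x_*=J^{-1+\delta}$.

For $g\in V_J$, the interval $[0,1/(4J+2)]$ carries at most half of $\|g\|^2$. Hence
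$$\|g\|_\infty^2\le e^{(\gamma+o(1))\ell^a}\|g\|_\mu^2. \tag{4.14}$$
Also, $g$ is an algebraic polynomial in $\cos\pi x$. Its Legendre expansion on $[-1,\cos\pi x_*]$ gives $\sup_{[x_*,1]}g^2\le wJ^2\int_{x_*}^1g^2dx$. Thus
$$K_J(x)\le e^{(\gamma(1-\delta)^a+o(1))\ell^a},\qquad x\ge x_*. \tag{4.15}$$

Set $\omega=J^{1-2\delta}$, $M=\lfloor J^\delta\rfloor$ and $\psi(x)=[\sin(\pi\omega x)/(\pi\omega x)]^M$. Then $|\psi|\le1$, $\psi\to1$ uniformly on $[0,wx_*]$, and $|\psi(x)|\le(\pi\omega|x|)^{-M}$.

For $\|g\|_\mu=1$, let $g_\lambda$ be the 2-periodization of $g(\lambda x)\psi(x)$. It belongs to $V_{\lambda J+J^{1-\delta}}$. By (4.14), on $[0,1]$,
$$g_\lambda(x)=g(\lambda x)\psi(x)I(x\le1/\omega)+O(2^{-M}). \tag{4.16}$$

First take $g=1$. Then $g_\lambda\in V_J$, $\|g_\lambda\|^2\ge1/J$, and $\|g_\lambda\|_\mu^2\le e^{-(\gamma(1-2\delta)^a+o(1))\ell^a}$. As $\delta$ is arbitrary, $v_1(J)\ge e^{(\gamma+o(1))\ell^a}$. Comparison with (4.15) shows that, for each $\delta$,
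$$\int_0^{x_*}K_J(x)dx=v_1(J)(1+o(1)). \tag{4.17}$$
Since $K_J^2(x)\le(2J+1)\int_0^1K_J^2(x,y)dy$, we obtain
$$u_1^2(J)\ge(2J+1)^{-1}\int_0^{x_*}K_J^2(x)dx\ge\kappa J^{-\delta}v_1^2(J).$$
Together with $u_1\le v_1$, this proves $u_1=J^{o(1)}v_1$.

Now let $g$ be arbitrary with $\|g\|_\mu=1$, and put
$$\Lambda=\inf\{f_1(y)/f_1(y/\lambda):\ J^{-1-\delta}\le y\le\lambda/\omega\}.$$
By the mean value theorem, $\ln\Lambda=a\gamma\ell^{a-1}(1+O(\delta)+o(1))\ln\lambda$. Use (4.16) and substitute $y=\lambda x$ in $\|g_\lambda\|_\mu^2$. By (4.14), the range $y<J^{-1-\delta}$ contributes at most $e^{-\kappa\ell^a}=o(1/\Lambda)$. Therefore
$$\|g_\lambda\|_\mu^2\le(1+o(1))/(\lambda\Lambda).$$

For $\lambda x\le x_*$, take $g$ to be the maximizer in (2.1) at $\lambda x$. Since $K_J\ge1$, the error in (4.16) is negligible, and
$$K_{\lambda J+J^{1-\delta}}(x)\ge(1+o(1))\lambda\Lambda K_J(\lambda x).$$
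Integrating and using (4.17), we get, locally uniformly in $\lambda$,
$$v_1(\lambda J+J^{1-\delta})\ge(1+o(1))\Lambda\,v_1(J).$$

The choice $\lambda=1-2J^{-\delta}$ gives $\Lambda\to1$ and proves regularity. Replacing $\lambda$ by $\lambda-J^{-\delta}$ and letting $\delta\to0$ gives the lower bound in (4.13). That lower bound, applied at $\lambda J$ with the factor $1/\lambda$, gives the upper bound. Lemma 3 is proved.

**Proof of Theorem 5.** The Gram matrix is the tensor product of the univariate Gram matrix and an identity matrix of order $D'=\prod_{r\ge2}(\lfloor J_r\rfloor+1)$. Thus $v(\mathbf J)=D'v_1(J_1)$ and $u(\mathbf J)=\sqrt{D'}\,u_1(J_1)$. Lemma 3 gives regularity and, locally uniformly in $\mathbf c$ and $\mathbf c'$,
$$\ln\frac{u(L/\mathbf c')}{v(L/\mathbf c)}=\Big(a\gamma\ln\frac{c_1}{c_1'}+o(1)\Big)\ln^{a-1}L-\Big(\frac{k-1}2+o(1)\Big)\ln L. \tag{4.18}$$
The lower bounds in (ii) and (iii) follow from (2.3) and (4.18), with $c_1'=c_0$ in (ii).

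For the upper bounds, apply Theorem 3 with $t=L^{-1/2}$ and $\eta=1/\ln L$. When $a\le2$, (4.13) gives $B=O(\ln L)$, so $B\eta^{-2}=L^{o(1)}$. If $a<2$, (4.18) shows that the last term of (3.1) is $n^*L^{-(k-1)/2+o(1)}=o(n^*)$. If $a=2$ and $\underline c_1=c_0$, it is $n^*L^{\chi+o(1)}$. Remark 1 completes the argument. Theorem 5 is proved.

## 5 Conclusion

Analyticity alone does not make the Wald problem solvable. The variance of the estimator must also be spread over many directions, so that checking the bias costs less than estimating the regression. A design density bounded away from zero ensures this, and so can one that vanishes along a whole side of the cube. A single zero of order greater than $k$ does not.

Some cases remain open. Condition (3.2) is necessary for every regular design, and we proved it sufficient for univariate regular designs and for doubling designs. For other regular designs, Theorem 3 with $t=L^{-1/2}$ gives solvability if $u(AJ)\ln J=o(v(J))$ for every $A$. Indeed, $v\le D^{1/2}u$ then implies $B=O(\ln L)$. We do not know whether this logarithm can be removed. Designs that are not regular, and designs unknown to the statistician, are further topics for research.
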